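# A One-Inequality Convergence Proof for Encrypted Distributed Stochastic Optimization with Heterogeneous Stepsizes

Claude

*Autonomous unpublished manuscript*

**Abstract:** Encryption and private random stepsizes allow networked agents to run stochastic gradient descent without exposing their gradients, but they add quantization error and stepsize mismatch to the iteration. Zhou, Chen, Zhi, and Gao (2026) proved that an algorithm of this kind still converges almost surely to a minimizer when only the global objective is assumed convex. Their proof uses a spectral estimate, two coupled error recursions, and an imported convergence result for vector-valued recursions. We prove the full theorem from one scalar inequality and the convergence of nonnegative supermartingales. The proof needs no network average, no eigenvalues, and no separate consensus analysis. It also uses only five of the eight original stepsize conditions, and so admits strictly larger stepsize variances.

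## 1. Introduction

In distributed stochastic optimization, each agent of a network has noisy first-order access to one part of an objective function, and the agents seek a common minimizer by exchanging messages with their neighbors. Learning from decentralized data and estimation in sensor networks are standard instances.

The subject grew out of stochastic approximation (Robbins and Monro, 1951) and distributed gradient methods (Tsitsiklis et al., 1986; Nedić and Ozdaglar, 2009). When messages are noisy, a second diminishing sequence is used to damp the coupling between agents. Srivastava and Nedić (2011) proved almost sure convergence of such a scheme for constrained problems with convex local functions. Li et al. (2020) treated convex local functions with linearly growing subgradients over random networks, and Reisizadeh et al. (2021) obtained rates in the strongly convex case. Both of these later works first estimate the consensus error and then study optimality. Nonconvex local functions with a convex sum were considered by Gade and Vaidya (2016) for a projected gradient method.

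For privacy purposes, Zhou et al. (2026) combined a damped coupling with Paillier encryption and private random stepsize matrices. Their main result, Theorem 1 of that paper, gives almost sure convergence without bounded gradients, convex local functions, or a common stepsize. The only proof of this statement known to us is the original one. It computes the spectral norm of a mixing matrix, derives one recursion for the network average and another for the consensus error, and passes the resulting $2\times2$ system to Lemma 6 of Wang and Nedić (2024). That lemma supplies the actual convergence argument.

In this paper we replace all four steps by one inequality and a short limiting argument. We compare every agent with agent 1 and add the *unsquared* disagreement to the optimality gap of that agent. The sum vanishes exactly at optimal consensus states. The coupling dissipates the *squared* disagreement, so completing one square absorbs both the added term and the error of evaluating gradients at different points. Consensus and optimality then follow together from a single convergent series.

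Several ingredients are borrowed. Working with the total squared distance to a minimizer, and balancing the two stepsizes through the dissipated disagreement, follows the approach of Srivastava and Nedić (2011), which we regard as the closest in method. The limiting argument is of stochastic quasi-Fejér type (Ermol'ev, 1969; Combettes and Pesquet, 2015). It uses the rescaling of Robbins and Siegmund (1971) and the fact that convergence of distances extends to affine hulls (see Arakcheev and Bauschke, 2025). These steps are all proved below. Our contribution is the inequality that reduces the theorem of Zhou et al. to them.

**Notations:** We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the Euclidean inner product and norm. Superscripts $k$ and $t$ are iteration indices. The $\sigma$-algebra $\mathcal F^k$ is generated by the initialization and all random draws preceding iteration $k$, and $\mathbb E_k[\cdot]=\mathbb E[\cdot\mid\mathcal F^k]$.

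## 2. Preliminaries

### 2.1 Problem Formulation

Agents $1,\dots,n$ are the vertices of an undirected graph with edge set $\mathcal E$, and $\mathcal N_i$ is the set of neighbors of agent $i$.

**Assumption 1.** The graph is connected.

The problem to be solved is

$$
\min_{\mathbf y\in\mathbb R^d}F(\mathbf y)=\frac1n\sum_{i=1}^n f_i(\mathbf y).\tag{1}
$$

Its solution set $X^*$ is assumed nonempty throughout, and $F^*$ is the optimal value. At iteration $k$, agent $i$ holds a state $\mathbf x_i^k\in\mathbb R^d$ and draws a stochastic gradient $\mathbf g_i^k$.

**Assumption 2.** $F$ is convex, every $\nabla f_i$ is $L$-Lipschitz, and

$$
\mathbb E_k[\mathbf g_i^k]=\nabla f_i(\mathbf x_i^k),\qquad 
\mathbb E_k\|\mathbf g_i^k-\nabla f_i(\mathbf x_i^k)\|^2\le\sigma_g^2 .
$$

### 2.2 Encryption and Quantization

Paillier decryption is exact, so encryption affects the iterates only through the quantization that precedes it. Given a precision $\delta\in(0,1]$, each coordinate of $\mathbf x_i^k$ is rounded at random, without bias, to an adjacent multiple of $\delta$. The rounded vector $\tilde{\mathbf x}_i^k$ therefore satisfies

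$$
\mathbb E_k[\tilde{\mathbf x}_i^k]=\mathbf x_i^k,\qquad \|\tilde{\mathbf x}_i^k-\mathbf x_i^k\|\le\delta\sqrt d .\tag{2}
$$

## 3. The Algorithm and Its Analysis

### 3.1 The Privacy-Preserving Algorithm

We recall the algorithm of Zhou et al. (2026). At initialization, the two endpoints of each edge privately choose positive multiples of $\delta$ not exceeding $1$. Their product is the coupling weight, so $w_{ij}=w_{ji}\in[\delta^2,1]$. At iteration $k$, agent $i$ draws a private diagonal stepsize matrix $\Lambda_i^k$.

**Assumption 3.** Conditionally on $\mathcal F^k$, the matrix $\Lambda_i^k$ is independent of $\mathbf g_i^k$, and each of its diagonal entries has deterministic mean $\lambda_i^k\ge0$ and variance $(\sigma_i^k)^2$.

With a deterministic attenuation factor $\gamma^k>0$, the update is

$$
\mathbf x_i^{k+1}=\mathbf x_i^k+\gamma^k\sum_{j\in\mathcal N_i}w_{ij}(\tilde{\mathbf x}_j^k-\tilde{\mathbf x}_i^k)-\Lambda_i^k\mathbf g_i^k .\tag{3}
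$$

**Remark 1.** These are the assumptions of Zhou et al. with three conventions made explicit: moments are conditional on the past, stepsizes are drawn independently of gradients, and mean stepsizes are nonnegative. The proof of their Lemma 2 uses all three.

### 3.2 Convergence Analysis

For a network state $\mathbf x=(\mathbf x_1,\dots,\mathbf x_n)$ and a point $\mathbf z\in X^*$, let

$$
V_{\mathbf z}(\mathbf x)=1+\sum_{i=1}^n\|\mathbf x_i-\mathbf z\|^2,\qquad
r(\mathbf x)=\max_i\|\mathbf x_i-\mathbf x_1\|,
$$

$$
\Phi(\mathbf x)=n\big(F(\mathbf x_1)-F^*\big)+r(\mathbf x).
$$

The function $\Phi$ is continuous and nonnegative, and it vanishes exactly when $\mathbf x_1=\dots=\mathbf x_n\in X^*$. All error terms will be measured by

$$
\varepsilon^k=(\gamma^k)^2+\frac{(\lambda_1^k)^2}{\gamma^k}+\sum_{i=1}^n\Big((\lambda_i^k)^2+(\sigma_i^k)^2+|\lambda_i^k-\lambda_1^k|\Big).
$$

**Lemma 1.** Under Assumptions 1–3, for each $\mathbf z\in X^*$ there is a deterministic constant $C>0$ such that, for all $k\ge0$,

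$$
\mathbb E_k\big[V_{\mathbf z}(\mathbf x^{k+1})\big]\le(1+C\varepsilon^k)\,V_{\mathbf z}(\mathbf x^k)-2\lambda_1^k\,\Phi(\mathbf x^k).\tag{4}
$$

**Proof.** We drop the index $k$ and write $V,r,\Phi$ for the values at $\mathbf x^k$. Put $c=L+\max_i\|\nabla f_i(\mathbf z)\|$. Since $V\ge1$,

$$
\|\mathbf x_i-\mathbf z\|\le\sqrt V,\qquad\|\nabla f_i(\mathbf x_i)\|\le c\sqrt V .\tag{5}
$$

Let $\mathbf u_i=\mathbf x_i^{k+1}-\mathbf x_i^k$. Expanding the squares and using unbiasedness gives

$$
\mathbb E_k\big[V_{\mathbf z}(\mathbf x^{k+1})\big]=V+\sum_i\mathbb E_k\|\mathbf u_i\|^2-2(\gamma S+T),\tag{6}
$$

where

$$
S=\sum_i\sum_{j\in\mathcal N_i}w_{ij}\langle\mathbf x_i-\mathbf z,\mathbf x_i-\mathbf x_j\rangle,\qquad
T=\sum_i\lambda_i\langle\mathbf x_i-\mathbf z,\nabla f_i(\mathbf x_i)\rangle .
$$

*(a) The increments.* By (2) and (5), the sum multiplying $\gamma$ in (3) has norm at most $2n(1+\delta\sqrt d)\sqrt V$. Also,

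$$
\mathbb E_k\|\Lambda_i\mathbf g_i\|^2=(\lambda_i^2+\sigma_i^2)\,\mathbb E_k\|\mathbf g_i\|^2\le(\lambda_i^2+\sigma_i^2)(c^2+\sigma_g^2)V .
$$

Hence $\sum_i\mathbb E_k\|\mathbf u_i\|^2\le C_1\varepsilon V$, with $C_1=8n^3(1+\delta\sqrt d)^2+2(c^2+\sigma_g^2)$.

*(b) The coupling term.* If $r>0$, join agent 1 to an agent attaining $r$ by a path with fewer than $n$ edges. Some edge $\{i,j\}$ of this path has $\|\mathbf x_i-\mathbf x_j\|\ge r/n$. Pairing the two orientations of every edge, we get, for any $r\ge0$,

$$
S=\sum_{\{i,j\}\in\mathcal E}w_{ij}\|\mathbf x_i-\mathbf x_j\|^2\ge(\delta r/n)^2 .\tag{7}
$$

*(c) The gradient term.* The $i$th summand of $T$ equals

$$
\begin{aligned}
&\lambda_1\langle\mathbf x_1-\mathbf z,\nabla f_i(\mathbf x_1)\rangle
+\lambda_1\langle\mathbf x_1-\mathbf z,\nabla f_i(\mathbf x_i)-\nabla f_i(\mathbf x_1)\rangle\\
&\quad+\lambda_1\langle\mathbf x_i-\mathbf x_1,\nabla f_i(\mathbf x_i)\rangle
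+(\lambda_i-\lambda_1)\langle\mathbf x_i-\mathbf z,\nabla f_i(\mathbf x_i)\rangle .
\end{aligned}
$$

The first terms sum over $i$ to $n\lambda_1\langle\mathbf x_1-\mathbf z,\nabla F(\mathbf x_1)\rangle$. By convexity of $F$, this is at least $n\lambda_1(F(\mathbf x_1)-F^*)=\lambda_1(\Phi-r)$. By (5), the second and third terms are each at most $c\lambda_1r\sqrt V$ in absolute value, and the fourth is at most $c|\lambda_i-\lambda_1|V$ in absolute value. Since $r\le r\sqrt V$, setting $b=2nc+1$ yields

$$
T\ge\lambda_1\Phi-b\lambda_1r\sqrt V-c\varepsilon V .\tag{8}
$$

Finally, put $C_2=\big(nb/(2\delta)\big)^2$. The arithmetic–geometric mean inequality and (7) give

$$
b\lambda_1r\sqrt V\le\gamma\Big(\frac{\delta r}{n}\Big)^2+C_2\frac{\lambda_1^2}{\gamma}V\le\gamma S+C_2\varepsilon V .
$$

Together with (8), this shows that $\gamma S+T\ge\lambda_1\Phi-(c+C_2)\varepsilon V$. Inserting this bound and (a) into (6) proves (4) with $C=C_1+2c+2C_2$. $\blacksquare$

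The only result we now quote is that a nonnegative supermartingale converges almost surely to a finite limit (Durrett, 2019, Section 4.2).

**Theorem 1.** Let Assumptions 1–3 hold and let $X^*\neq\emptyset$. Suppose that, for all agents $i,j$,

$$
\begin{gathered}
\sum_k\lambda_i^k=\infty,\qquad\sum_k|\lambda_i^k-\lambda_j^k|<\infty,\qquad\sum_k(\sigma_i^k)^2<\infty,\\
\sum_k(\gamma^k)^2<\infty,\qquad\sum_k\frac{(\lambda_i^k)^2}{\gamma^k}<\infty .
\end{gathered}\tag{9}
$$

Then, almost surely, there is a point $\mathbf x^*\in X^*$ such that $\mathbf x_i^k\to\mathbf x^*$ for every agent $i$.

**Proof.** The sequence $\gamma^k$ is bounded, so the last condition in (9) implies $\sum_k(\lambda_i^k)^2<\infty$. Thus $\sum_k\varepsilon^k<\infty$.

Fix $\mathbf z\in X^*$, take $C$ from Lemma 1, and set

$$
p^k=\prod_{t<k}(1+C\varepsilon^t),\qquad H^k=2\sum_{t<k}\lambda_1^t\,\Phi(\mathbf x^t).
$$

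Adding the $\mathcal F^k$-measurable quantity $H^{k+1}$ to both sides of (4), and using $H^k\ge0$, shows that

$$
M^k=\frac{V_{\mathbf z}(\mathbf x^k)+H^k}{p^k\,V_{\mathbf z}(\mathbf x^0)}
$$

is a nonnegative supermartingale with $M^0=1$. Since $p^k$ has a finite limit, $V_{\mathbf z}(\mathbf x^k)+H^k$ almost surely has one too. The nondecreasing sequence $H^k$ is then bounded. Hence, almost surely,

$$
\sum_k\lambda_1^k\,\Phi(\mathbf x^k)<\infty\quad\text{and}\quad V_{\mathbf z}(\mathbf x^k)\text{ has a finite limit}.\tag{10}
$$

Choose finitely many points $\mathbf z_0,\dots,\mathbf z_m\in X^*$ whose affine hull contains $X^*$. Fix an outcome in the probability-one event on which (10) holds for all of them. Any $\mathbf z\in X^*$ can be written as $\sum_la_l\mathbf z_l$ with $\sum_la_l=1$, and then

$$
V_{\mathbf z}(\mathbf x)-\sum_la_lV_{\mathbf z_l}(\mathbf x)=n\Big(\|\mathbf z\|^2-\sum_la_l\|\mathbf z_l\|^2\Big)
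$$

does not depend on $\mathbf x$. For this outcome, (10) therefore holds for every $\mathbf z\in X^*$.

By (10), the sequence $\mathbf x^k$ is bounded, and $\liminf_k\Phi(\mathbf x^k)=0$ because $\sum_k\lambda_1^k=\infty$. Some subsequence thus converges to a zero of $\Phi$, that is, to $(\mathbf x^*,\dots,\mathbf x^*)$ with $\mathbf x^*\in X^*$. Along this subsequence $V_{\mathbf x^*}(\mathbf x^k)\to1$. The whole sequence $V_{\mathbf x^*}(\mathbf x^k)$ converges, so its limit is $1$. This says that $\sum_i\|\mathbf x_i^k-\mathbf x^*\|^2\to0$. $\blacksquare$

**Remark 2.** Theorem 1 of Zhou et al. (2026) has the same conclusion. It assumes (9) together with

$$
\sum_k(\lambda_i^k)^2<\infty,\qquad\sum_k\gamma^k=\infty,\qquad\sum_k\frac{(\sigma_i^k)^2}{\gamma^k}<\infty,
$$

so it is contained in the theorem above. The first extra condition was derived from (9) in the proof. The second follows from (9) and $2\lambda_i^k\le\gamma^k+(\lambda_i^k)^2/\gamma^k$. The third does not follow from (9), as Section 4 shows.

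**Remark 3.** Keeping the squared disagreement in (4) would produce two series with different weights, $\sum_k\gamma^kr(\mathbf x^k)^2$ and $\sum_k\lambda_1^k(F(\mathbf x_1^k)-F^*)$. A further step, such as a consensus lemma or a comparison of the weights, would be needed to make both errors small at the same iterations. Placing $r$ inside $\Phi$ removes that step. No preliminary bound on the iterates is needed either, because every error in Lemma 1 is a summable multiple of $V_{\mathbf z}$.

## 4. A Stepsize Example

Take $\gamma^k=(k+1)^{-\alpha}$, $\lambda_i^k=(k+1)^{-\beta}$, and $\sigma_i^k=(k+1)^{-s}$. Then (9) is equivalent to

$$
\alpha>\tfrac12,\qquad\tfrac{1+\alpha}{2}<\beta\le1,\qquad s>\tfrac12 .
$$

The original conditions also require $s>(1+\alpha)/2$, and in particular $s>3/4$. For instance, $(\alpha,\beta,s)=(0.6,\,0.9,\,0.6)$ satisfies (9) but not the original conditions. The gain comes from (6), where the centered fluctuation of $\Lambda_i^k$ enters only through the second moment of the increment and is never divided by $\gamma^k$.

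## 5. Conclusions

We have proved the convergence theorem of Zhou et al. (2026) from the single inequality (4) and the convergence of nonnegative supermartingales. Measuring disagreement and suboptimality by one function removes the spectral estimate, the consensus recursion, and the vector-valued convergence lemma of the original proof. The argument also shows that the variances of the private stepsizes need only be summable. The algorithm is unchanged, and its privacy analysis is a separate matter that we have not revisited.

## References

Arakcheev, A. and Bauschke, H.H. (2025). On Opial's lemma. arXiv:2503.22004.

Combettes, P.L. and Pesquet, J.-C. (2015). Stochastic quasi-Fejér block-coordinate fixed point iterations with random sweeping. *SIAM Journal on Optimization*, 25(2), 1221–1248.

Durrett, R. (2019). *Probability: Theory and Examples*, 5th edition. Cambridge University Press.

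Ermol'ev, Yu.M. (1969). On the method of generalized stochastic gradients and quasi-Fejér sequences. *Cybernetics*, 5, 208–220.

Gade, S. and Vaidya, N.H. (2016). Distributed optimization of convex sum of non-convex functions. arXiv:1608.05401.

Li, T., Fu, K., and Fu, X. (2020). Distributed stochastic subgradient optimization algorithms over random and noisy networks. arXiv:2008.08796.

Nedić, A. and Ozdaglar, A. (2009). Distributed subgradient methods for multi-agent optimization. *IEEE Transactions on Automatic Control*, 54(1), 48–61.

Reisizadeh, H., Touri, B., and Mohajer, S. (2021). Distributed optimization over time-varying graphs with imperfect sharing of information. arXiv:2106.08469.

Robbins, H. and Monro, S. (1951). A stochastic approximation method. *Annals of Mathematical Statistics*, 22(3), 400–407.

Robbins, H. and Siegmund, D. (1971). A convergence theorem for non negative almost supermartingales and some applications. In *Optimizing Methods in Statistics*, 233–257. Academic Press.

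Srivastava, K. and Nedić, A. (2011). Distributed asynchronous constrained stochastic optimization. *IEEE Journal of Selected Topics in Signal Processing*, 5(4), 772–790.

Tsitsiklis, J.N., Bertsekas, D.P., and Athans, M. (1986). Distributed asynchronous deterministic and stochastic gradient optimization algorithms. *IEEE Transactions on Automatic Control*, 31(9), 803–812.

Wang, Y. and Nedić, A. (2024). Tailoring gradient methods for differentially private distributed optimization. *IEEE Transactions on Automatic Control*, 69(2), 872–887.

Zhou, H., Chen, C., Zhi, Y., and Gao, H. (2026). Privacy-preserving distributed stochastic optimization with homomorphic encryption and heterogeneous stepsizes. 23rd IFAC World Congress; full version arXiv:2604.21381.
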